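\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hG}{\hat{\mathcal{G}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\title{\bf Exact Levels of Supermodularity and Submodularity\\ in Network Interdiction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider min-cost flow (MinCF) interdiction, in which an attacker may raise costs, lower capacities, and tighten supplies or demands. Zhou, Jiang, and Shen gave conditions on the attack locations under which the defender's optimal cost is supermodular or submodular. These conditions are restrictive. We determine, for every network and every set of attack locations, how far the optimal cost can be from each property. The answer is a pair of integers: $p$ counts attackable arcs of one direction on a cycle, and $q$ counts them on a cut. The case $p=1$ or $q=1$ recovers the earlier conditions, with a correction for capacity attacks. For arbitrary attack locations we obtain, in polynomial time, valid inequalities whose worst-case loss factor $p$ is best possible. We also find the exact levels for shortest path interdiction with a given origin and destination. Finally, whenever $p$ or $q$ is bounded, we separate exactly over the convex hull of the defender's optimality constraint in pseudo-polynomial time, with no other restriction on the network.
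\end{abstract}

\section{Introduction}\label{sec:intro}
Network interdiction is a game in which an attacker damages a network and a defender then routes flow through it as cheaply as possible. Let $\cG=(\cV,\cA)$ be a loopless directed graph with $n$ nodes, $m$ arcs, and incidence matrix $T$, so that $(Ty)_v$ is the net inflow at $v$. The \emph{extended network} $\hG$ has an additional node $0$, the root, and a \emph{root arc} $(0,v)$ for every $v\in\cV$.

The attackable arcs form a disjoint union $N=N_c\cup N_f\cup N_d$, where $N_c,N_f\subseteq\cA$ and $N_d$ consists of root arcs. Each $a\in N$ has an impact $\delta_a>0$. An attack on $a\in N_c$ adds $\delta_a$ to the cost $c_a$. An attack on $a\in N_f$ subtracts $\delta_a$ from the capacity $f_a$. An attack on $a=(0,v)\in N_d$ adds $\delta_a$ to the net demand $d_v$. Writing $c^S,f^S,d^S$ for the data after the attacks in $S\subseteq N$, the defender's value function is
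\begin{equation}\label{eq:phi}
\phi(S):=\min_{y\in\R^{\cA}}\left\{(c^S)^\top y:\ Ty\ge d^S,\ 0\le y\le f^S\right\}.
\end{equation}
Costs and demands may have either sign. This is the model of Zhou, Jiang, and Shen~\cite{ZJS}, with their three types of attack allowed simultaneously. We keep their standing assumption, and ``for all $c$, $d$, and $f$'' always refers to data that satisfy it.

\begin{assumption}[Complete recourse]\label{asp}
Problem~\eqref{eq:phi} is feasible for $S=N$, and hence for every $S\subseteq N$.
\end{assumption}

The function $\phi$ is then finite and nondecreasing. Single-level formulations of the game contain the optimality constraint $\theta\le\phi(x)$, where $x\in\{0,1\}^N$ is the attack and $\theta$ is the defender's cost. Strong linear inequalities for this constraint are known when $\phi$ is supermodular or submodular. To treat all other cases, we grade the two properties.

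\begin{definition}\label{def:level}
Let $\phi:2^N\to\R$ be nondecreasing and let $k\ge1$ be an integer. For $X\subseteq Y\subseteq N$, a \emph{$k$-weighting} assigns weights $w_H\ge0$, with sum $\phi(Y)-\phi(X)$, to the sets $H\subseteq Y\setminus X$ with $1\le|H|\le k$.\\
(i) $\phi$ is \emph{level-$k$ supermodular} if every pair $X\subseteq Y$ has a $k$-weighting with
\[
\phi(S)\le\phi(X)+\sum_{H:\,H\cap S\ne\emptyset}w_H\qquad\text{for all }X\subseteq S\subseteq Y.
\]
(ii) $\phi$ is \emph{level-$k$ submodular} if every pair $X\subseteq Y$ has a $k$-weighting with
\[
\phi(S)\ge\phi(X)+\sum_{H:\,H\subseteq S}w_H\qquad\text{for all }X\subseteq S\subseteq Y.
\]
\end{definition}

Since each $H$ has at most $k$ elements, (i) and (ii) imply, respectively,
\begin{align}
\sum_{a\in Y\setminus X}\big[\phi(X\cup\{a\})-\phi(X)\big]&\le k\big[\phi(Y)-\phi(X)\big],\label{eq:super}\\
\sum_{a\in Y\setminus X}\big[\phi(Y)-\phi(Y\setminus\{a\})\big]&\le k\big[\phi(Y)-\phi(X)\big].\label{eq:sub}
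\end{align}
Level one is the classical notion. Indeed, for $k=1$ and $|Y\setminus X|=2$, these inequalities are the local forms of supermodularity and submodularity. Conversely, under either classical property, the successive increments along an ordering of $Y\setminus X$ form the required $1$-weighting.

\subsection{Review of Most Relevant Literature}
The closest work is~\cite{ZJS}. It shows that attacks on supplies and demands give a supermodular $\phi$. For attacks on arcs, it ties supermodularity to attackable arcs having opposite directions on every path, and submodularity to their having the same direction (Propositions 2, 4, 6, and 7 there). When the conditions fail, it derives inequalities by deleting arcs or copying the network, without a guarantee on their strength. Its proofs rest on criteria for general parametric programs~\cite{CLQ,LQZ}.

The signs of interactions between arcs were studied earlier by Shapley~\cite{Sh}, Gale and Politof~\cite{GP}, Granot and Veinott~\cite{GV}, and Murota and Shioura~\cite{MS}. Xiao, Zhang, and Fang~\cite{XZF} recently characterized the supermodular maximum flow games in which every arc is a player. These works describe when the classical properties hold. From~\cite{GP,GV} we take the idea of comparing two optimal flows through a conformal cycle decomposition, and our parallel treatment of flows and potentials follows Rockafellar~\cite{Ro}.

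Definition~\ref{def:level} is adapted from the MPH hierarchy of Feige et al.~\cite{MPH}. Part~(ii) asks for their rank-$k$ positive lower envelope on every interval $[X,Y]$, and part~(i) is its mirror image. The best constant in~\eqref{eq:super} is the reciprocal of a supermodularity ratio of the kind used in~\cite{BZC}.

Pseudo-polynomial interdiction algorithms are known when the whole graph is restricted, for example to bounded treewidth~\cite{Ze}. We restrict only the attack locations. Our algorithm for bounded $p$ combines backdoors for valued constraints~\cite{GRS}, the alternation of node deletion and block decomposition from~\cite{HJMSW}, and the packing of paths through prescribed nodes, as in~\cite{KKM}.

\subsection{Preliminary}
Besides linear programming duality and standard graph theory, our algorithms use two published results.

\begin{theorem}[\cite{CCJK}; see also \cite{Is}]\label{thm:label}
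A sum of arbitrary functions of single coordinates $\pi_v$ and concave functions of differences $\pi_v-\pi_u$ can be maximized over $\pi\in\{0,\dots,U\}^{\cV}$ in time polynomial in $U$ and the input length.
\end{theorem}

\begin{theorem}[Special case of \cite{CGGGLS}]\label{thm:paths}
Label the edges of an undirected graph by elements of $\mathbb{Z}_2^r$, and let $C$ be a set of nodes. Call a path nonzero if both its ends lie in $C$ and its labels have nonzero sum. For every $k\ge1$, either there are $k$ node-disjoint nonzero paths, or some set of at most $2k-2$ nodes meets all nonzero paths.
\end{theorem}

\subsection{Contributions of the Paper}
\begin{enumerate}
\item For every network, attack set, and impact vector, we determine the exact worst-case levels $p$ and $q$ of supermodularity and submodularity (Proposition~\ref{pps:main}). The MinCF conditions of~\cite{ZJS} concern level one. Even at that level, we obtain submodularity for a strictly larger family of capacity attacks.
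\item We derive valid inequalities that need no topological condition and have an optimal worst-case guarantee. They yield a bicriteria approximation algorithm (Propositions~\ref{pps:cut} and~\ref{pps:chain}).
\item We determine both levels for shortest path (SP) interdiction with fixed terminals in an arbitrary directed network (Proposition~\ref{pps:SP}).
\item We give exact pseudo-polynomial optimization and separation algorithms for every fixed $p$ and every fixed $q$, together with hardness results that explain their limitations (Propositions~\ref{pps:alg} and~\ref{pps:hard}).
\end{enumerate}

\subsection{Structure of the Paper}
Section~\ref{sec:general} presents the levels and the valid inequalities. Section~\ref{sec:SP} treats shortest paths, Section~\ref{sec:alg} gives the exact algorithms, and Section~\ref{sec:conclusions} concludes. The proofs are collected in Appendix~\ref{apd}.

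\medskip\noindent\emph{Notations:} We write $[k]=\{1,\dots,k\}$, $t^+=\max\{t,0\}$, and $\lambda(S)=\sum_{a\in S}\lambda_a$. The indicator of a statement is $\mathbf 1\{\cdot\}$, and sets are identified with their incidence vectors. Paths and cycles are simple, and they ignore orientation unless called directed. Two arcs joining the same two nodes form a cycle. A set $W\subseteq\cV$ is \emph{connected} if it is nonempty and induces a connected subgraph of $\cG$.

\section{Super/Submodularity Levels in Network Interdiction}\label{sec:general}
The two levels can be read off the cycles and cuts of the extended network.

\begin{definition}
The \emph{cycle number} $p$ is the least positive integer such that no cycle of $\hG$ contains more than $p$ attackable arcs of the same direction.
\end{definition}

\begin{definition}
For a connected set $W$, let $\inn(W)$ and $\out(W)$ be the numbers of attackable arcs of $\hG$ that enter and leave $W$. Call $W$ \emph{sealed} if every arc of $\cA$ with exactly one end in $W$ enters $W$ and belongs to $N_f$. The \emph{cut number} $q$ is the least positive integer such that every connected $W$ satisfies
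\[
\out(W)\le q\qquad\text{and}\qquad \inn(W)-\mathbf 1\{W\text{ is sealed}\}\le q.
\]
\end{definition}

\subsection{Mixed Attacks on Supplies/Demands, Capacities, and Costs}
Proposition~\ref{pps:main} is our main result. It is proved in Appendix~\ref{apd:main}.

\begin{proposition}\label{pps:main}
Let $\cG$, $N$, $\delta$, and an integer $k\ge1$ be given.\\
(i) The function $\phi$ in~\eqref{eq:phi} is level-$k$ supermodular for all $c$, $d$, and $f$ if and only if $p\le k$.\\
(ii) It is level-$k$ submodular for all $c$, $d$, and $f$ if and only if $q\le k$.\\
Moreover, if $p\ge2$, then for some $c,d,f,X,Y$, inequality~\eqref{eq:super} with $k=p$ is an equality between positive numbers. If $q\ge2$, the same holds for~\eqref{eq:sub} with $k=q$.
\end{proposition}

Thus $p$ and $q$ are also the best real constants in~\eqref{eq:super} and~\eqref{eq:sub} whenever the classical property can fail. They do not depend on $\delta$, and they can be small even when $N$ is large.

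\begin{example}\label{exp:depot}
(1) In an arbitrary network, let every supply and demand be attackable, together with every arc leaving one of $k$ depots. Arcs of the same direction on a cycle have distinct tails, so $p\le k+1$.\\
(2) Let $\cG$ be any orientation of a subdivision of a graph with $k$ edges, and let $N=\cA$. The boundary of a connected set meets each subdivided edge at most twice, so $q\le2k$.
\end{example}

\subsubsection{Special Case: Level One}
If only supplies and demands are attackable, then $p=1$, which gives Proposition~2 of~\cite{ZJS}. Now let $N_d=\emptyset$. A cycle of $\hG$ is a cycle of $\cG$ or a path of $\cG$ closed through the root. Hence $p=1$ is the opposite-directions condition of~\cite{ZJS}, with two-arc cycles included.

Their same-direction condition says that $\inn(W)\le1$ and $\out(W)\le1$ for all connected $W$. To see this, note that two arcs crossing the boundary of $W$ in the same way can be joined, inside $W$ and through the root, into a cycle on which they are opposite. Conversely, deleting two opposite arcs from a cycle leaves a path that avoids the root, and both arcs enter or both leave its node set. For cost attacks their condition is therefore $q=1$. For capacity attacks, $q=1$ is strictly weaker.

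\begin{example}\label{exp:sealed}
Let $\cG$ consist of two arcs $(u_1,v)$ and $(u_2,v)$, both in $N_f$. They are opposite on the path $(u_1,v,u_2)$. However, $\{v\}$ is sealed and $p=q=1$, so $\phi$ is always modular. To check this directly, let $c_1\le c_2$. If $c_2\le0$, each arc carries as much as its capacity and supply allow, and the cost is separable. If $c_2>0$, the second arc carries only what the first cannot deliver, and Assumption~\ref{asp} makes an attack on it harmless. Under complete recourse, the necessity statement in Proposition~4(ii) of~\cite{ZJS} therefore needs the correction for sealed sets.
\end{example}

\subsection{Valid Inequalities}
The weights behind Proposition~\ref{pps:main} are explicit, and they give cuts at any incumbent attack. The next two propositions are proved in Appendices~\ref{apd:cut} and~\ref{apd:chain}.

\begin{proposition}\label{pps:cut}
Let $X\subseteq N$.\\
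(i) From two MinCF solutions and one cycle decomposition, one can compute $\mu\ge0$ such that
\begin{equation}\label{eq:cut}
\phi(x)\le\phi(X)+\sum_{a\in N\setminus X}\mu_ax_a\quad\forall x\in\{0,1\}^N,\qquad
\mu(N\setminus X)\le p\,[\phi(N)-\phi(X)].
\end{equation}
For every $\cG$, $N$, and $\delta$ with $p\ge2$, there are $c,d,f,X$ for which no valid $\mu$ achieves a smaller factor.\\
(ii) The following inequality of degree at most $q$ holds for all $x\in\{0,1\}^N$:
\[
\phi(x)\le\phi(X)+\sum_{H\subseteq N\setminus X,\ 1\le|H|\le q}\big[\phi(X\cup H)-\phi(X)\big]\prod_{a\in H}x_a.
\]
\end{proposition}

Both inequalities are tight at $X$. For $q=1$, part~(ii) is the inequality of Nemhauser and Wolsey~\cite{NW} for nondecreasing submodular functions.

The cuts~\eqref{eq:cut} can drive the primal-dual covering method of Bar-Yehuda and Even~\cite{BE} and Fujito~\cite{Fu}. This gives a bicriteria guarantee similar in form to that of Burch et al.~\cite{Bu} for maximum flow. Let $\rho(S):=\phi(N)-\phi(S)$ be the damage that the attack $S$ leaves undone.

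\begin{proposition}\label{pps:chain}
Given attack prices $r_a>0$, one can compute in polynomial time a chain of subsets of $N$ with the following property. For every $S\subseteq N$ and $\varepsilon\in(0,1)$, some member $X$ of the chain satisfies $r(X)\le(p/\varepsilon)\,r(S)$ and $\rho(X)\le\rho(S)/(1-\varepsilon)$.
\end{proposition}

\subsection{Check Conditions}
None of our algorithms needs $p$ or $q$ as input. Still, for fixed $k$, both conditions of Proposition~\ref{pps:main} can be tested in polynomial time.

We have $p>k$ exactly when some $k+1$ attackable arcs, in some cyclic order, can be joined head to tail by node-disjoint, possibly trivial, paths of $\hG$. This is the disjoint paths problem with a fixed number of pairs, which is polynomially solvable~\cite{RS}.

The inequality $q>k$ is witnessed by at most $k+2$ arcs on the boundary of a connected set $W$. These are $k+1$ attackable arcs leaving, or $k+2$ entering, or $k+1$ entering together with an arc showing that $W$ is not sealed. Given the arcs, a suitable $W$ exists exactly when their inner ends lie in one component of $\cG$ after their outer ends are deleted.

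\section{Incorporation of More Network Information}\label{sec:SP}
Fixing the origin and destination can lower both levels. Let $N=N_c$ and $c\ge0$, let $t\ne s$ be reachable from $s$, and define
\begin{equation}\label{eq:SP}
\phi(S):=\min\{c^S(P):\ P\text{ is a directed $s$--$t$ path}\}.
\end{equation}

\begin{definition}
A subpath $P[u,v]$ of a directed $s$--$t$ path $P$ is \emph{bypassed} if some directed $u$--$v$ path has no arc and no interior node on $P$. A \emph{minimal cut} is an inclusion-minimal arc set that meets all directed $s$--$t$ paths. Let $p_{st}$ and $q_{st}$ be the least positive integers that bound the number of attackable arcs in every bypassed subpath and in every minimal cut, respectively.
\end{definition}

\begin{proposition}\label{pps:SP}
Let $\cG$, $s$, $t$, $N$, $\delta$, and an integer $k\ge1$ be given.\\
(i) The function $\phi$ in~\eqref{eq:SP} is level-$k$ supermodular for all $c\ge0$ if and only if $p_{st}\le k$.\\
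(ii) It is level-$k$ submodular for all $c\ge0$ if and only if $q_{st}\le k$.
\end{proposition}

The proof is in Appendix~\ref{apd:SP}. Proposition~8 of~\cite{ZJS} must cover all balanced demand vectors, so it constrains every undirected cycle. Already for $k=1$, Proposition~\ref{pps:SP} applies to more attack sets.

\begin{example}
Take the arcs $(s,u),(s,v),(u,v),(u,t),(v,t),(s,t)$, and let $N=\{(s,v),(u,t)\}$. The attackable arcs have the same direction on the cycle $(s,v,u,t,s)$ and opposite directions on $(s,v,t,u,s)$. Both cycle conditions of~\cite{ZJS} fail. Yet no directed $s$--$t$ path contains both arcs, so $p_{st}=1$ and $\phi$ is always supermodular.
\end{example}

\section{Exact Algorithms at Bounded Levels}\label{sec:alg}
We return to~\eqref{eq:phi}. For a supermodular $\phi$, the greedy inequalities give exact separation over
\[
\mathcal{P}:=\operatorname{conv}\{(x,\theta)\in\{0,1\}^N\times\R:\ \theta\le\phi(x)\}.
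\]
We now show that exact separation remains possible, in pseudo-polynomial time, at every fixed level. Suppose that $c$ and $c^N$ are integral, and put $U:=n\max_{a\in\cA}\max\{|c_a|,|c^N_a|\}$. All other data are rational and encoded in binary, and $L$ denotes the input length.

\begin{proposition}\label{pps:alg}
Let $\lambda\in\mathbb{Q}^N$ and $\Gamma\in\mathbb{Z}_+$.\\
(i) $\max\{\phi(S)-\lambda(S):S\subseteq N\}$ can be solved in time $(n+m+U)^{O(p^3)}L^{O(1)}$.\\
(ii) $\max\{\phi(S)-\lambda(S):S\subseteq N,\ |S|\le\Gamma\}$ can be solved in time $(U+2)^{O(q)}L^{O(1)}$.\\
Separation over $\mathcal{P}$ is possible within either time bound.
\end{proposition}

The proof is in Appendix~\ref{apd:alg}. Part~(i) covers, for instance, Example~\ref{exp:depot}(1) on a complete network with any fixed number of depots. Part~(ii) with $q=1$ solves cardinality-budgeted interdiction exactly in the submodular MinCF case of~\cite{ZJS}. The next proposition, proved in Appendix~\ref{apd:hard}, addresses three natural strengthenings.

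\begin{proposition}\label{pps:hard}
(i) With a budget $|S|\le\Gamma$, maximizing $\phi$ is NP-hard even if $p=1$ and all costs lie in $\{0,1\}$.\\
(ii) With costs in binary, maximizing $\phi-\lambda$ is NP-hard even if $q=1$.\\
(iii) Maximizing $\phi-\lambda$ is W[1]-hard with parameter $p$, even if $U$ is polynomially bounded in $L$.
\end{proposition}

\section{Conclusions}\label{sec:conclusions}
The cycle number and the cut number determine exactly how far MinCF interdiction can be from supermodularity and submodularity. They also control the strength of simple cuts and the running time of exact algorithms. We have not determined the levels for maximum flow with fixed terminals or for a defender with binary repair decisions, and we have not tested the cuts numerically. We do not know whether the exponent $O(p^3)$ can be reduced to $O(p)$.

\appendix
\section{Proofs}\label{apd}

\subsection{Proof of Proposition~\ref{pps:main}}\label{apd:main}
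\begin{proof}
We use Lemmas~\ref{lem:weights} and~\ref{lem:normal}, which are stated and proved after this proof. For the two sufficiency parts, fix $X\subseteq Y\subseteq N$ and put $J=Y\setminus X$.

\medskip\noindent\textbf{(i) Supermodularity.}

$\Leftarrow$: Extend each $y\in\R^{\cA}$ to a vector $z$ on the arcs of $\hG$ by setting $z_{(0,v)}=d_v-(Ty)_v$. These vectors form an affine space $\cZ$ parallel to the circulations of $\hG$. For $a\in\cA$, let $g_a(t)=c^X_at$ on $[0,f^X_a]$. For $a=(0,v)$, let $g_a(t)=0$ on $(-\infty,d_v-d^X_v]$. Elsewhere let $g_a=+\infty$. For $a\in J$, define
\[
e_a(t)=\begin{cases}
\delta_at^+,&a\in N_c,\\
0\text{ if }t\le f_a-\delta_a,\text{ and }+\infty\text{ otherwise},&a\in N_f,\\
0\text{ if }t\le-\delta_a,\text{ and }+\infty\text{ otherwise},&a\in N_d.
\end{cases}
\]
The hypotheses of Lemma~\ref{lem:weights} hold, with $F(R)=\phi(X\cup R)$. The circulation $z^1-z^0$ is a conformal sum of at most $n+m$ flows around cycles of $\hG$. The negative entries of each such flow lie on arcs of one direction, so $|H_j|\le p$. The lemma gives the required $p$-weighting.

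$\Rightarrow$: It suffices to prove the equality claim for $p\ge2$. Choose a cycle $C$ of $\hG$, with a direction of traversal, whose set $K$ of forward attackable arcs has size $p$. Let $X=N\setminus K$ and $\varepsilon=\min_{a\in N}\delta_a$. Apply Lemma~\ref{lem:normal} with $b=0$ and the following data, where lower bounds apply only to arcs of $\cA$.
\begin{itemize}
\item Arcs of $K$ have bounds $[0,\delta_a]$. Other forward arcs of $C$ have bounds $[0,1]$, and backward arcs have bounds $[-1,0]$. Costs on $C$ are chosen so that one unit around $C$ costs $-\varepsilon$.
\item Arcs of $\cA$ off $C$ have bounds $[0,0]$. Root arcs off $C$ have upper bound $0$ and cost $-M$.
\end{itemize}
The vector $z=0$ is feasible for every $S\supseteq X$. Each feasible set is a polytope. For large $M$, every vertex that is nonzero off $C$ has positive cost, so an optimal vertex sends some amount $t$ around $C$ and is zero elsewhere. Since $C$ contains an arc of $\cA$, we have $t\ge0$.

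For $S=X$, a small $t>0$ is feasible and the minimum is negative. If $S$ contains some $a\in K$, then this attack either forces $t=0$ or adds $\delta_at\ge\varepsilon t$ to the cost, and the minimum is zero. Hence
\begin{equation}\label{eq:or}
\phi(X\cup\{a\})=\phi(N)>\phi(X)\qquad\text{for all }a\in K.
\end{equation}
This gives equality in~\eqref{eq:super} for $Y=N$ and $k=p$.

\medskip\noindent\textbf{(ii) Submodularity.}

$\Leftarrow$: For $\pi\in\R^{\cV}$, put $\pi_0=0$ and define the tension $\tau_{(u,v)}=\pi_v-\pi_u$ on each arc of $\hG$. By duality,
\begin{equation}\label{eq:dual}
\phi(S)=\max_{\pi\ge0}D_S(\pi),\qquad D_S(\pi):=\sum_{v\in\cV}d^S_v\pi_v-\sum_{a\in\cA}f^S_a(\tau_a-c^S_a)^+.
\end{equation}
Let $\cZ$ be the space of tensions. Put $g_a(t)=f^Y_a(t-c^Y_a)^+$ for $a\in\cA$. Put $g_{(0,v)}(t)=-d^Y_vt$ for $t\ge0$, and $+\infty$ for $t<0$. For $a\in J$, define
\[
e_a(t)=\begin{cases}
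f_a\min\{\delta_a,(t-c_a)^+\},&a\in N_c,\\
\delta_a(t-c_a)^+,&a\in N_f,\\
\delta_at^+,&a\in N_d.
\end{cases}
\]
Adding $e_a$ undoes the attack on $a$, so $g_a+e_a$ is convex. Lemma~\ref{lem:weights} applies with $F(R)=-\phi(Y\setminus R)$. We take $z^0$ and $z^1$ to be the tensions of maximizers $\pi^Y$ and $\pi^X$ in~\eqref{eq:dual}. Among the maximizers for $Y$, we choose $\pi^Y$ with the least coordinate sum.

Let $\Delta=\pi^X-\pi^Y$, and write $\Delta=\int_0^\infty(\mathbf 1\{\Delta>t\}-\mathbf 1\{\Delta<-t\})\,dt$. Splitting each level set into its components in $\cG$ expresses $\Delta$ as a finite sum of nonzero multiples $\alpha_j$ of indicators of connected sets $W_j$. An arc of $\hG$ with exactly one end in $W_j$ has its other end outside the level set. The tensions of these summands therefore form a conformal decomposition of $z^1-z^0$. If $\alpha_j>0$, the arcs of $H_j$ leave $W_j$, and if $\alpha_j<0$, they enter it. Thus $|H_j|\le q$, except possibly when $\alpha_j<0$ and $W=W_j$ is sealed.

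In that case $\pi^Y>\pi^X\ge0$ on $W$. Let $B\subseteq N_f$ be the set of arcs of $\cA$ entering $W$, and suppose that $z^0_a>c_a$ for all $a\in B$. Lowering $\pi^Y$ on $W$ by a small $\eta>0$ then changes $D_Y$ by
\[
\eta\Big(\sum_{a\in B}f^Y_a-\sum_{v\in W}d^Y_v\Big).
\]
This is nonnegative, because~\eqref{eq:phi} is feasible for $Y$. That contradicts the choice of $\pi^Y$. So some $a\in B$ has $z^0_a\le c_a$. This arc is attackable and enters $W$, but it is not in $H_j$. Hence $|H_j|\le\inn(W)-1\le q$.

Lemma~\ref{lem:weights} now gives a $q$-weighting. Taking $R=Y\setminus S$ yields
\[
\phi(S)\ge\phi(Y)-\sum_{H\not\subseteq S}w_H=\phi(X)+\sum_{H\subseteq S}w_H.
\]

$\Rightarrow$: Let $q\ge2$, and let $W$ attain $q$. A \emph{boundary arc} is an arc of $\hG$ with exactly one end in $W$. We may assume that some boundary arc lies in $\cA$. Otherwise $W$ is sealed and $|W|\ge\inn(W)=q+1$, and we delete a leaf of a spanning tree of $W$. This loses at most one attackable entering arc. The new set either is not sealed or gains an attackable entering arc, so it also attains $q$.

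Choose a set $K$ of $q$ arcs according to one of three cases.
\begin{itemize}
\item[(a)] If $\out(W)=q$, take the attackable arcs leaving $W$.
\item[(b)] If $W$ is not sealed and $\inn(W)=q$, take the attackable arcs entering $W$.
\item[(c)] If $W$ is sealed and $\inn(W)=q+1$, take the attackable arcs entering $W$, except for one arc of $\cA$.
\end{itemize}
Let $X=N\setminus K$ and $\varepsilon=\min_{a\in N}\delta_a$, and fix $w\in W$. In Lemma~\ref{lem:normal}, choose $b$ so that $\varepsilon$ units must go from $w$ to the root in case~(a), and from the root to $w$ otherwise. The arcs of $K$ cross the boundary in this required direction. The remaining data are as follows, again with lower bounds only on $\cA$.
\begin{itemize}
\item Arcs off the boundary have cost $0$ and bounds $[-\varepsilon,\varepsilon]$.
\item Arcs of $K$ have cost $0$ and bounds $[0,\delta_a]$.
\item Any other boundary arc of $\cA$ has bounds $[0,\varepsilon]$ and cost $1$ if it points in the required direction. Otherwise it has bounds $[-\varepsilon,0]$ and cost $-1$.
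\item Any other root arc on the boundary has upper bound $0$. Its cost is $-1$ in case~(a) and $0$ otherwise.
\end{itemize}
Every term of the objective is nonnegative, and $\varepsilon$ units can move freely on either side of the boundary. If some arc of $K$ is not attacked, we route through it, and the minimum is zero.

Now let $S=N$. Every boundary arc that can still carry flow in the required direction has positive unit cost, and at least one can carry $\varepsilon$ units. In case~(a) it is a root arc, and in case~(c) it is the omitted arc. In case~(b) it is an arc showing that $W$ is not sealed, which lies outside $K$ or in $N_c$. So the problem is feasible and its minimum is positive. Hence $\phi(N\setminus\{a\})=\phi(X)<\phi(N)$ for all $a\in K$. This gives equality in~\eqref{eq:sub} for $Y=N$ and $k=q$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $E$ be finite, let $\cZ\subseteq\R^E$ be an affine space, and let $J\subseteq E$. Let $g_a:\R\to\R\cup\{+\infty\}$ be convex for $a\in E$. For $a\in J$, let $e_a:\R\to[0,+\infty]$ be nondecreasing with $g_a+e_a$ convex. Define
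\[
F(R)=\inf_{z\in\cZ}\Big\{\sum_{a\in E}g_a(z_a)+\sum_{a\in R}e_a(z_a)\Big\},\qquad R\subseteq J.
\]
Suppose that $F(\emptyset)$ and $F(J)$ are finite and attained at $z^0$ and $z^1$. Let $z^1-z^0=\sum_{j=1}^\nu\zeta^j$, with each $\zeta^j$ parallel to $\cZ$. Suppose that this sum is conformal, meaning that every nonzero $\zeta^j_a$ has the sign of $z^1_a-z^0_a$. Put
\[
H_j=\{a\in J:\ \zeta^j_a<0,\ e_a(z^0_a)>0\}.
\]
Then there are nonnegative numbers $\beta_a$ $(a\in J)$ and $w_j$ $(j\in[\nu])$, with total $F(J)-F(\emptyset)$, such that $w_j=0$ whenever $H_j=\emptyset$ and
\[
F(R)\le F(\emptyset)+\beta(R)+\sum_{j:\,H_j\cap R\ne\emptyset}w_j\qquad\text{for all }R\subseteq J.
\]
\end{lemma}

\begin{proof}
Let $\beta_a=e_a(\min\{z^0_a,z^1_a\})$, which is finite. Let $\bar e_a$ be the constant function $\beta_a$ if $z^1_a<z^0_a$, and let $\bar e_a=e_a$ otherwise. For $I\subseteq[\nu]$, define
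\[
z(I)=z^0+\sum_{j\in I}\zeta^j,\qquad \Psi(I)=\sum_{a\in E}g_a(z_a(I))+\sum_{a\in J}\bar e_a(z_a(I)).
\]
Each $z_a(I)$ lies between $z^0_a$ and $z^1_a$. Hence $\Psi$ is finite, and $\bar e_a(z_a(I))\ge\beta_a$, with equality for $I=\emptyset$. It follows that
\[
\Psi(I)\ge F(\emptyset)+\beta(J)=\Psi(\emptyset),\qquad\Psi([\nu])=F(J).
\]
The contribution of each $a$ to $\Psi$ is a convex function of a sum of numbers of one sign, so $\Psi$ is supermodular. Put $w_j=\Psi([j])-\Psi([j-1])$. Supermodularity gives $w_j\ge\Psi(\{j\})-\Psi(\emptyset)\ge0$ and $\Psi(I)\le\Psi(\emptyset)+w(I)$. The weights have the stated total.

Given $R$, let $I=\{j:H_j\cap R\ne\emptyset\}$. We claim that $e_a(z_a(I))=\bar e_a(z_a(I))$ for all $a\in R$. Only the case $z^1_a<z^0_a$ needs an argument. If $e_a(z^0_a)=0$, both sides vanish. Otherwise $I$ contains every $j$ with $\zeta^j_a\ne0$, so $z_a(I)=z^1_a$ and both sides equal $\beta_a$. Evaluating at $z(I)\in\cZ$ now gives
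\[
F(R)\le\Psi(I)-\beta(J\setminus R)\le F(\emptyset)+\beta(R)+w(I).
\]
For $R=J$, comparison with the total weight shows that $w_j=0$ whenever $H_j=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:normal}
Fix $X\subseteq N$ and $b\in\R^{\cV}$. Choose real costs $\gamma_a$ and upper bounds $u_a$ on the arcs of $\hG$, and real lower bounds $l_a\le u_a$ on $\cA$. There are $c,d,f$ such that, for every $S\supseteq X$, problem~\eqref{eq:phi} is equivalent, up to an additive constant independent of $S$, to
\[
\begin{aligned}
\min_z\ &\gamma^\top z+\sum_{a\in(S\setminus X)\cap N_c}\delta_a(z_a-l_a)\\
\text{s.t. }&(Tz_{\cA})_v+z_{(0,v)}=b_v\quad\forall v\in\cV,\qquad z_{\cA}\ge l,\qquad z\le u,\\
&z_a\le u_a-\delta_a\quad\forall a\in(S\setminus X)\setminus N_c.
\end{aligned}
\]
\end{lemma}

\begin{proof}
Substitute $y=z_{\cA}-l$, and eliminate the root arcs by the equations. Let $\gamma^0,u^0\in\R^{\cV}$ be the costs and bounds of the root arcs. We obtain~\eqref{eq:phi} with
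\[
c^X=\gamma_{\cA}-T^\top\gamma^0,\qquad f^X=u_{\cA}-l,\qquad d^X=b-u^0-Tl.
\]
These equations determine $c$, $f$, and $d$.
\end{proof}

\subsection{Proof of Proposition~\ref{pps:cut}}\label{apd:cut}
\begin{proof}
(i) Take the $p$-weighting for the pair $(X,N)$ constructed in Appendix~\ref{apd:main}, and put $\mu_a=\sum_{H\ni a}w_H$. Computing it takes two optimal flows, their cycle decomposition, and at most $n+m+1$ evaluations of the explicit function $\Psi$. For every $S$,
\[
\phi(S)\le\phi(X\cup S)\le\phi(X)+\mu(S\setminus X).
\]
Each weight is counted at most $p$ times in $\mu(N\setminus X)$, which gives the bound in~\eqref{eq:cut}. In the instance~\eqref{eq:or}, validity forces $\mu_a\ge\phi(N)-\phi(X)>0$ for each of the $p$ arcs of $K$.

(ii) Take a $q$-weighting for the pair $(X,X\cup S)$ as in Definition~\ref{def:level}(ii). Its inequality at the set $X\cup H$ gives $w_H\le\phi(X\cup H)-\phi(X)$. Substitute these bounds into $\phi(S)\le\phi(X\cup S)=\phi(X)+\sum_Hw_H$.
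\end{proof}

\subsection{Proof of Proposition~\ref{pps:chain}}\label{apd:chain}
\begin{proof}
Start with $X=\emptyset$ and give every $a\in N$ a load of zero. While $\rho(X)>0$, compute $\mu$ as in~\eqref{eq:cut} and raise the load of each $a\notin X$ at rate $\mu_a/\rho(X)$. As soon as the load of such an arc equals $r_a$, add it to $X$ and repeat. Validity at $N$ gives $\mu(N\setminus X)\ge\rho(X)>0$, so each round ends, and there are at most $|N|$ rounds. The round lengths solve a triangular linear system with coefficients of polynomial size, so all numbers have polynomial size.

Let $X^*$ be the first set produced with $(1-\varepsilon)\rho(X^*)\le\rho(S)$. It exists because the last set has $\rho=0$. For each earlier set $X$,
\[
\mu(S\setminus X)\ge\phi(S)-\phi(X)=\rho(X)-\rho(S)>\varepsilon\rho(X).
\]
Until $X^*$ is reached, the load of $S$ thus grows at rate at least $\varepsilon$, while the total load grows at rate at most $p$. The load of $S$ never exceeds $r(S)$, and the total load is at least $r(X^*)$ when $X^*$ is reached. Therefore $r(X^*)\le(p/\varepsilon)r(S)$.
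\end{proof}

\subsection{Proof of Proposition~\ref{pps:SP}}\label{apd:SP}
\begin{proof}
Delete the nodes that are not reachable from $s$. Fix $X\subseteq Y\subseteq N$ for the sufficiency parts, and let $\varepsilon=\min_{a\in N}\delta_a$ for the necessity parts.

\medskip\noindent\textbf{(i) Supermodularity.}

$\Leftarrow$: Let $P$ and $Q$ be shortest paths for $c^X$ and $c^Y$. Choose a longest sequence $s=v_0,\dots,v_\nu=t$ of nodes that occur in this order on both. Put $P_j=P[v_{j-1},v_j]$, $Q_j=Q[v_{j-1},v_j]$, and
\[
H_j=P_j\cap(Y\setminus X),\qquad w_j=c^Y(Q_j)-c^X(P_j).
\]
Subpaths of shortest paths are shortest. Hence $w_j\ge0$, with equality if $H_j=\emptyset$. The weights sum to $\phi(Y)-\phi(X)$. For $X\subseteq S\subseteq Y$, follow $Q_j$ when $H_j$ meets $S$, and follow $P_j$ otherwise. This walk proves the inequality of Definition~\ref{def:level}(i).

Suppose that $|H_j|\ge2$, so that $P_j$ has an interior node. By maximality of the sequence, $Q_j$ avoids the interior nodes of $P_j$. It therefore contains a subpath from $P[s,v_{j-1}]$ to $P[v_j,t]$ with no interior node on $P$. This subpath bypasses a part of $P$ containing $P_j$, so $|H_j|\le p_{st}$.

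$\Rightarrow$: Let $p_{st}\ge2$, and let $R$ bypass a subpath of $P$ whose set $K$ of attackable arcs has size $p_{st}$. Give cost $0$ to the arcs of $P$ and to all arcs of $R$ except the first. Give cost $\varepsilon$ to every other arc. Then $\phi(\emptyset)=0$, and $\phi(S)=\varepsilon$ for $\emptyset\ne S\subseteq K$. So~\eqref{eq:super} fails for $k<p_{st}$.

\medskip\noindent\textbf{(ii) Submodularity.}

$\Leftarrow$: Let $\pi^X$ and $\pi^Y$ be the distances from $s$ under $c^X$ and $c^Y$, and let $\Delta=\pi^Y-\pi^X$. For $0\le\eta<\Delta_t=\phi(Y)-\phi(X)$, the arcs $(u,v)$ with $\Delta_u\le\eta<\Delta_v$ meet every directed $s$--$t$ path. Choose among them a minimal cut $K_\eta$, piecewise constant in $\eta$. Let $w_H$ be the measure of the set of $\eta$ with $K_\eta\cap(Y\setminus X)=H$. Only sets with $|H|\le q_{st}$ receive weight.

Let $X\subseteq S\subseteq Y$, and let $P$ be a directed $s$--$t$ path. The numbers $c^S_a-\pi^X_v+\pi^X_u$, for $a=(u,v)\in P$, are nonnegative and sum to $c^S(P)-\phi(X)$. If $a\notin Y\setminus S$, then $c^S_a=c^Y_a\ge\pi^Y_v-\pi^Y_u$. The number for such an arc is thus at least $(\Delta_v-\Delta_u)^+$, which is at least the measure of $\{\eta:a\in K_\eta\}$. Whenever $K_\eta\cap(Y\setminus X)\subseteq S$, the path $P$ meets $K_\eta$ in such an arc. Hence $c^S(P)-\phi(X)\ge\sum_{H\subseteq S}w_H$. The case $S=X$ shows that $w_\emptyset=0$, so we have the required weighting.

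$\Rightarrow$: Let $q_{st}\ge2$, and take a minimal cut whose set $K$ of attackable arcs has size $q_{st}$. Give cost $\varepsilon$ to the other arcs of the cut and cost $0$ to all remaining arcs. By minimality, each $a\in K$ lies on a directed $s$--$t$ path that meets the cut only in $a$. So $\phi(S)=0$ for $S\subsetneq K$, while $\phi(K)\ge\varepsilon$. Thus~\eqref{eq:sub} fails for $k<q_{st}$.
\end{proof}

\subsection{Proof of Proposition~\ref{pps:alg}}\label{apd:alg}
\begin{proof}
For fixed $S$, the maximum in~\eqref{eq:dual} is attained at a vertex of the arrangement of the hyperplanes $\pi_v=0$ and $\tau_a=c^S_a$. At such a vertex, each $\pi_v$ is a signed sum of fewer than $n$ costs. We may therefore maximize $D_S(\pi)-\lambda(S)$ jointly over $S$ and the \emph{labels} $\pi\in\{0,\dots,U\}^{\cV}$. This objective has one term for each node and each arc of $\cG$. Each attack decision occurs in only one term, and the term of a non-attackable arc is concave in its tension.

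\medskip\noindent\textbf{(i) Bounded cycle number.}

Maximize each term over its own attack decision. Subdivide every attackable arc $(u,v)\in\cA$ by a \emph{marked} node $h$. Put the term of the arc on the edge $hv$, and force $\pi_h=\pi_u$ by a large penalty on the edge $uh$. Merge parallel edges by adding their terms, and call the resulting undirected graph $\cH$. A path of $\cG$ closes to a cycle through the root, so it has at most $2p$ attackable arcs. Hence no path of $\cH$ has more than $\ell:=2p+2$ marked nodes.

We solve the labeling problem recursively, allowing arbitrary node terms. Given a subgraph, process its blocks from the leaves of its block forest. For a leaf block, solve it once for each label of its cut node, and replace it by the resulting node term. The last block of a component is solved once. A block with at most two nodes is solved by enumeration, and a block with no marked node is solved by Theorem~\ref{thm:label}. Call all other blocks \emph{hard}; they are $2$-connected.

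We maintain the following invariant. Each hard block $B$ at recursion depth $j$ comes with a path $Q$ of $\cH$ that meets $B$ only in its last node $v$ and has at least $j$ marked nodes other than $v$. At depth zero, any single node of $B$ serves as $Q$.

To solve $B$, choose a marked node $h\in B$ and a cycle $C$ of $B$ through $v$ and $h$. Let $Z$ be the set given by Lemma~\ref{lem:ears} below. Let $Z'$ consist of $Z$, the node $v$, and the marked nodes of $C$. Then $|Z'|\le32\ell^2+\ell+1$. Enumerate the labels on $Z'$, absorb the incident edge terms into node terms, and recurse on $B-Z'$.

To verify the invariant, let $B'$ be a hard block of $B-Z'$. It has a marked node $h'\notin C$. If $B'$ had two nodes on $C$, Menger's theorem in $B'$ would give two paths from $h'$ to $C$ sharing only $h'$. They would form an ear avoiding $Z$, which is impossible. So $B'$ has at most one node on $C$.

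Since $B-v$ is connected, it contains a shortest path $R$ from $C-v$ to $B'$, say from $w$ to $v'$. If $C$ meets $B'$, this path is the common node. One of the two $v$--$w$ paths in $C$ contains $h$. Extend $Q$ by that path and then by $R$. The result is a path that meets $B'$ only in $v'$. It contains the marked node $h$, which lies neither in $Q-v$ nor in $B'$. This proves the invariant at depth $j+1$.

Hard blocks therefore have depth at most $\ell$. The blocks at one depth are edge-disjoint, and each level multiplies the number of calls per block by at most $(U+1)^{32\ell^2+\ell+2}$. A smallest set $Z$ can be found by exhaustive search in time $(n+m)^{O(\ell^2)}$, since Menger's theorem tests in polynomial time whether an ear remains. The total time is as claimed.

\medskip\noindent\textbf{(ii) Bounded cut number.}

We compute the optimum for every number of attacks in each component of $\cG$, and combine the components by dynamic programming on the budget. So let $\cG$ be connected, and let $Z\subseteq\cV$ be the set of non-root ends of attackable arcs.

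We claim that a connected set $W$ has at most $\kappa:=9q+5$ neighbors in $Z\setminus W$. Since $\inn(\cV)\le q+1$, at most $q+1$ of them are ends of attackable root arcs. Let $O$ be the set of the others. At least $|O|/2$ attackable arcs of $\cA$ have an end in $O$. Add each node of $O$ to $W$ independently with probability $1/2$. The new set is connected, and each of these arcs lies on its boundary with probability $1/2$. A connected set has at most $2q+1$ attackable boundary arcs. Hence $|O|/4\le2q+1$, and the claim follows.

Each component of $\cG-Z$ thus has at most $\kappa$ neighbors. For each labeling of these neighbors, maximize the terms involving the component by Theorem~\ref{thm:label}. This replaces the component by one term on its neighbors. Call two nodes of $Z$ \emph{linked} if they now occur in a common term. The graph of links is connected, so we can order $Z$ as $v_1,v_2,\dots$ with every prefix connected in it.

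Let $O_j$ be the set of nodes after $v_j$ that are linked to one of $v_1,\dots,v_j$. This prefix, together with the components of $\cG-Z$ adjacent to it, is a connected set of $\cG$. Its neighbors include $O_j$, so $|O_j|\le\kappa$. For each labeling of $O_j$ and each number of attacks, tabulate the best total of the terms involving $v_1,\dots,v_j$. We have $O_{j-1}\subseteq O_j\cup\{v_j\}$, and every term added at step $j$ involves only nodes of $O_j\cup\{v_j\}$. We add these terms one at a time, making each attack decision when its term is added, and then maximize over the label of $v_j$. Each step takes time $(U+1)^{\kappa+1}L^{O(1)}$.

\medskip
Finally, linear optimization over $\mathcal{P}$ is trivial or unbounded unless $\theta$ has a positive coefficient. In that case it is the problem in~(i), which is also the problem in~(ii) with $\Gamma=|N|$. The polynomial equivalence of optimization and separation for rational polyhedra~\cite{GLS} gives the last claim.
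\end{proof}

\begin{lemma}\label{lem:ears}
Let $B$ be a simple graph whose marked nodes have degree two, and suppose that no path has more than $\ell$ marked nodes. Let $C$ be a cycle of $B$. An \emph{ear} is a path between two distinct nodes of $C$ that has no interior node on $C$ and has a marked interior node. Then some set $Z$ of at most $32\ell^2$ nodes meets every ear.
\end{lemma}

\begin{proof}
For each marked node off $C$, label one incident edge by its own unit vector over $\mathbb{Z}_2$, adding the labels if an edge is chosen twice. Label all other edges by zero. A path with both ends on $C$ is then nonzero exactly when it contains an ear. By Theorem~\ref{thm:paths}, it suffices to rule out $16\ell^2+1$ node-disjoint ears.

Suppose that they exist. Delete one edge of $C$ and order the nodes along the remaining path. Let ear $i$ have ends $l_i<r_i$, numbered so that the $l_i$ increase. By the Erd\H{o}s--Szekeres theorem, we may keep $4\ell+1$ ears whose ends $r_i$ are monotone. We renumber these ears.

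If the $r_i$ decrease, the ears are nested. Visit $l_1,r_1,r_2,l_2,l_3,r_3,\dots$, using ears and segments of $C$ alternately. This zigzag is a path through all $4\ell+1$ ears, a contradiction.

If the $r_i$ increase, split the ears into consecutive groups. Each group starts with the first remaining ear $i$ and contains all remaining ears $j$ with $l_j<r_i$. Within a group, all left ends precede all right ends. The same zigzag through an odd number of its ears is thus a path from their first left end to their last right end, and it uses only the part of $C$ between these two nodes.

Moreover, all ends of group $g$ precede the first right end of group $g+1$, which precedes all ends of group $g+2$. Keep the odd-numbered or the even-numbered groups, whichever contain more ears, and drop one ear from each kept group of even size. At least $(4\ell+1)/4>\ell$ ears remain. Joining their zigzags along $C$ gives a path with more than $\ell$ marked nodes, again a contradiction.
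\end{proof}

\subsection{Proof of Proposition~\ref{pps:hard}}\label{apd:hard}
\begin{proof}
(i) Take a graph without isolated vertices. Create a supplier for each vertex, with supply equal to its degree, and let an attack remove this supply. Create a customer of demand one for each edge, served at cost $0$ by the suppliers of its two ends. Add a non-attackable supplier that can serve all customers at cost $1$ each. All capacities are one. Then $p=1$, and $\phi(S)$ counts the edges with both ends in $S$. The budgeted problem decides whether the graph has a clique of size $\Gamma$.

(ii) Take a subset sum instance with positive integers $\delta_a$ and target $b>0$. Form a directed path of zero-cost arcs in $N_c$ with these impacts. Add a non-attackable arc of cost $b$ from its first node to its last, and require one unit of flow between these nodes. All capacities are one. Then $q=1$ and $\phi(S)=\min\{\delta(S),b\}$. With $\lambda=\delta/2$, the maximum of $\phi-\lambda$ equals $b/2$ exactly when $\delta(S)=b$ for some $S$.

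(iii) We reduce from the W[1]-hard problem of finding a clique of size $k$ in a graph on $[\nu]$. Put $\sigma_u=u+2\nu u^2$. A nonzero difference $\sigma_u-\sigma_w$ determines $u-w$ by reduction modulo $2\nu$. It then determines $u^2-w^2$, and hence the pair $(u,w)$. For $j\in[k]$, let $E_{0j}=\{\sigma_u:u\in[\nu]\}$. For $1\le i<j\le k$, let $E_{ij}=\{\sigma_u-\sigma_w:u,w\text{ adjacent}\}$.

Take nodes $v_0,\dots,v_k$ with $d=0$. For each $i<j$ and $t\in E_{ij}$, add an arc $(v_i,v_j)$ of cost $t$ and an arc $(v_j,v_i)$ of cost $-t$. All arcs lie in $N_f$ and have $f_a=\delta_a=\lambda_a=1$. Then $p\le k+1$, and $U$ is polynomially bounded.

As in Appendix~\ref{apd:alg}, we may maximize $D_S(\pi)-\lambda(S)$ over integral $\pi\ge0$. After maximizing over the attack decisions, the two arcs for $t$ contribute $-\mathbf 1\{\pi_{v_j}-\pi_{v_i}\ne t\}$. The optimum therefore equals $\sum_{i<j}(1-|E_{ij}|)$ exactly when some $\pi$ has $\pi_{v_j}-\pi_{v_i}\in E_{ij}$ for all $i<j$. By the choice of $\sigma$, this holds exactly when the graph has a clique of size $k$.
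\end{proof}

\end{document}
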